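\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\dia}{\blacklozenge}
\newcommand{\bx}{\blacksquare}
\newcommand{\rt}{\mathsf{r}}
\allowdisplaybreaks

\begin{document}
\title{Exact Decidability Thresholds for the Modal Logic of Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Decidability Thresholds for SLL}
\institute{}
\maketitle

\begin{abstract}
The modal logic of supervised learning (SLL) describes a Learner who walks through a graph and a Teacher who deletes and adds links. Baltag, Li and Pedersen showed that it is undecidable and lacks the finite model property. We settle both questions for every fragment obtained by choosing the operators, bounding the modal depth, and bounding the number of occurrences of Teacher's operators. Formulas are evaluated at one-point paths, and the supply of atoms is unlimited. With Learner's modality and the operator that cuts her own path, both properties hold up to depth 6 and fail at depth 7, already with a single occurrence of that operator. With either of Teacher's other operators, the finite model property fails at depth 4 and decidability at depth 5. This takes exactly two occurrences, and the depths are optimal even for the full language. The same boundaries govern finite satisfiability. The thresholds 4 and 5 are also exact for the global sabotage and bridge logics.
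\end{abstract}

\section{Introduction}\label{sec:intro}

Learning under guidance can be modelled as a game on a graph. Learner moves from one hypothesis to the next, while Teacher changes the links that she may use \cite{games}. In the supervised learning game of Baltag, Li and Pedersen \cite{blp,blpj}, Teacher has three actions. He may cut a wrong link on Learner's path and send her back, cut a wrong link elsewhere, or add a correct link that she has overlooked. The logic SLL has a modality $\dia$ for Learner's moves and modalities $\lr{-}_1$, $\lr{-}_2$ and $\lr{+}$ for these three actions.

The final theorem of \cite{blp} says that SLL is undecidable and lacks the finite model property. Its closest relatives are undecidable too. L\"oding and Rohde \cite{lr} proved this for sabotage logic with several relations. Areces, Fervari, Hoffmann and Martel \cite{afhm} proved it for the sabotage, bridge and swap logics with one relation. These results leave several questions open.

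\begin{itemize}
\item[$\bullet$] Modal depth measures how many moves of the game a formula looks ahead. The reduction in \cite{blp} has depth 14. What is the least depth at which undecidability occurs?
\item[$\bullet$] That reduction splits Learner's relation into three and uses 19 occurrences of $\lr{-}_1$, nested three deep. How many interventions of Teacher are needed, and does it matter which action he takes?
\item[$\bullet$] Are decidability and the finite model property lost at the same point? What happens if only finite graphs are admitted?
\end{itemize}

We answer these questions for all combinations of operators. Table~\ref{tab} summarizes the result, which is stated formally as Theorem~\ref{thm:main}. Satisfiability always refers to the start of the game, when Learner's path has one point. Our reductions use one relation for Learner and never nest Teacher's operators. The proofs also give the exact depth thresholds for global sabotage logic and global bridge logic (Theorem~\ref{thm:sml}), which to our knowledge had not been determined.

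\begin{table}
\centering
\caption{Fragments with $\dia$, of modal depth at most $d$ and with at most $k$ occurrences of Teacher's operators. The last column applies to both satisfiability and finite satisfiability. Fragments without $\dia$, or without Teacher, have both properties.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Teacher's operators} & $k$ & \textbf{Finite model property} & \textbf{Decidable}\\
\hline
include $\lr{-}_1$ & $1$ & iff $d\le 6$ & iff $d\le 6$\\
exclude $\lr{-}_1$ & $1$ & always & always\\
only $\lr{-}_1$ & $\ge 2$ & iff $d\le 6$ & iff $d\le 6$\\
include $\lr{-}_2$ or $\lr{+}$ & $\ge 2$ & iff $d\le 3$ & iff $d\le 4$\\
\hline
\end{tabular}
\end{table}

\noindent\textit{Outline.} Section~\ref{sec:sll} recalls SLL and defines its fragments. Section~\ref{sec:expr} proves two limits on the expressive power of shallow formulas. Section~\ref{sec:sat} derives the positive results and matches them with lower bounds. Section~\ref{sec:conc} discusses related work and open problems.

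\section{Modal Logic of Supervised Learning (SLL)}\label{sec:sll}

In this section we fix the definitions, following \cite{blp}. We then explain how changing one link can give a name to a point.

\subsection{Language and Semantics}

\begin{definition}[Language and Fragments]
Over a countably infinite set of atoms $p$, the language $\mathcal L$ is given by
\[\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\dia\varphi\mid\lr{-}_1\varphi\mid\lr{-}_2\varphi\mid\lr{+}\varphi .\]
The last three modalities are \emph{Teacher's operators}, and a formula without them is \emph{basic}. The \emph{depth} of a formula is the maximal nesting of modalities, counting all four. For a set $O$ of modalities and $d,k\in\mathbb N\cup\{\infty\}$, the fragment $\mathcal L_O^{d,k}$ consists of the formulas with modalities from $O$, depth at most $d$, and at most $k$ occurrences of Teacher's operators in total.
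\end{definition}

We use $\top,\bot,\lor,\to$ as abbreviations and write $\bx$ for $\neg\dia\neg$.

A \emph{model} is a tuple $\M=\lr{W,R_1,R_2,V}$ with two binary relations and a valuation. The words ``link'', ``successor'' and ``step'' refer to $R_1$. Pairs in $R_1\setminus R_2$ are \emph{wrong}, and pairs in $R_2\setminus R_1$ are \emph{missing}. We write $\M\ominus\ell$ and $\M\oplus\ell$ for the results of removing the pair $\ell$ from $R_1$ and adding it to $R_1$.

For a finite non-empty sequence $S$, let $e(S)$ be its last entry, $Set(S)$ its set of consecutive pairs, and $S;v$ its extension by $v$. For $\ell\in Set(S)$, let $S|_\ell$ be the initial segment that ends at the source of the first occurrence of $\ell$. A \emph{path} is a sequence with $Set(S)\subseteq R_1$.

\begin{definition}[Semantics]
Formulas are evaluated at paths. The Boolean clauses are the usual ones, and:
\begin{center}
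\begin{tabular}{|rcl|}
\hline
$\M,S\vDash p$ & iff & $e(S)\in V(p)$\\
$\M,S\vDash\dia\varphi$ & iff & $\M,S;v\vDash\varphi$ for some successor $v$ of $e(S)$\\
$\M,S\vDash\lr{-}_1\varphi$ & iff & $\M\ominus\ell,S|_\ell\vDash\varphi$ for some wrong $\ell\in Set(S)$\\
$\M,S\vDash\lr{-}_2\varphi$ & iff & $\M\ominus\ell,S\vDash\varphi$ for some wrong $\ell\notin Set(S)$\\
$\M,S\vDash\lr{+}\varphi$ & iff & $\M\oplus\ell,S\vDash\varphi$ for some missing $\ell$\\
\hline
\end{tabular}
\end{center}
\end{definition}

We write $\M,r$ for $\M,\lr r$. A formula is \emph{(finitely) satisfiable} if it is true at some $\M,r$ (with $W$ finite). This notion is dual to validity in SLL, and it is the one used in the undecidability proof of \cite{blp}. A fragment has the \emph{finite model property} (FMP) if each of its satisfiable formulas is finitely satisfiable.

\subsection{Preliminary Observations}\label{sec:obs}

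A basic formula holds at $\M,S$ iff it holds at $e(S)$ in the ordinary Kripke model $\lr{W,R_1,V}$. So we may speak of its truth at a point, and basic formulas have the FMP \cite{brv}.

Using two atoms, fix three satisfiable, pairwise incompatible Boolean formulas $s$ (start), $g$ (grid) and $m$ (marker). Throughout, $\bigcirc$ stands for $\lr{-}_2$ or $\lr{+}$. Put
\[\mu:=g\land\bx\neg m\ \text{ if }\bigcirc=\lr{-}_2,\qquad \mu:=g\land\dia m\ \text{ if }\bigcirc=\lr{+}.\]

\begin{lemma}\label{lem:mark}
Let $\M'$ arise from $\M$ by deleting one link if $\bigcirc=\lr{-}_2$, or by adding one if $\bigcirc=\lr{+}$. Suppose that $\mu$ is false at $y$ in $\M$ and true at $y$ in $\M'$. Then the changed link leads from $y$ to an $m$-point. Consequently the two models have the same links into $g$-points, and they agree on $\mu$ at all points other than $y$.
\end{lemma}
\begin{proof}
The truth of $\mu$ at a point depends only on its atoms and on the links from it to $m$-points. No $m$-point is a $g$-point.\qed
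\end{proof}

We say that such a change \emph{marks} $y$. Note that if $\bigcirc$ allows a change at some path of $\M$, it allows the same change at every one-point path of $\M$.

\section{Expressive Power at Small Depth}\label{sec:expr}

We first recall how to translate SLL into first-order logic. Next we show that two variables and counting quantifiers suffice up to depth 4. Finally we show that formulas built from $\dia$ and $\lr{-}_1$ are invariant under a form of unravelling up to depth 6.

\subsection{First-Order Translation}

The following is a variant of the translation in \cite{blp}. The first-order language has a unary predicate $P$ for each atom $p$, the relations $R_1,R_2$, equality $\equiv$, and a constant $\rt$ for the starting point. Equality of pairs of terms is componentwise. For a finite set $Q$ of such pairs, the formula $\ell\in Q$ abbreviates $\bigvee_{\ell'\in Q}\ell\equiv\ell'$.

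\begin{definition}[Translation]\label{def:tr}
A \emph{configuration} $c=(E,E^-,E^+)$ consists of a sequence of terms $E=\lr{x_0,\dots,x_n}$ with $x_0=\rt$ and two finite sets of pairs of terms. Let $u=x_n$ and $\ell_i=\lr{x_i,x_{i+1}}$. Let $v,y,z$ be fresh variables, and let $\ell=\lr{y,z}$. The translation commutes with Boolean connectives, and
\begin{align*}
\Tr(p,c)={}&Pu,\\
\Tr(\dia\varphi,c)={}&\exists v\,\big(((R_1uv\land\lr{u,v}\notin E^-)\lor\lr{u,v}\in E^+)\\
&\qquad\land\Tr(\varphi,(E;v,E^-,E^+))\big),\\
\Tr(\lr{-}_1\varphi,c)={}&\textstyle\bigvee_{i<n}\big(\neg R_2\ell_i\land\ell_i\notin\{\ell_0,\dots,\ell_{i-1}\}\\
&\qquad\land\Tr(\varphi,(\lr{x_0,\dots,x_i},E^-\cup\{\ell_i\},E^+))\big),\\
\Tr(\lr{-}_2\varphi,c)={}&\exists y\exists z\,\big(R_1\ell\land\neg R_2\ell\land\ell\notin E^-\cup Set(E)\\
&\qquad\land\Tr(\varphi,(E,E^-\cup\{\ell\},E^+))\big),\\
\Tr(\lr{+}\varphi,c)={}&\exists y\exists z\,\big(R_2\ell\land\neg R_1\ell\land\ell\notin E^+\land\Tr(\varphi,(E,E^-,E^+\cup\{\ell\}))\big).
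\end{align*}
We put $c_0=(\lr\rt,\emptyset,\emptyset)$ and $\Tr(\varphi)=\Tr(\varphi,c_0)$.
\end{definition}

\begin{lemma}\label{lem:tr}
$\M,r\vDash\varphi$ iff $\Tr(\varphi)$ is true in $\M$ with $\rt$ interpreted as $r$.
\end{lemma}
\begin{proof}
Let an assignment $\sigma$ send $E^-$ to wrong pairs and $E^+$ to missing pairs. Let $\M_\sigma$ have $(R_1\setminus\sigma E^-)\cup\sigma E^+$ in place of $R_1$, and suppose that $\sigma E$ is a path in $\M_\sigma$. By induction on $\varphi$, we have $\M\vDash\Tr(\varphi,c)[\sigma]$ iff $\M_\sigma,\sigma E\vDash\varphi$. Indeed, the wrong pairs of $\M_\sigma$ are those of $\M$ outside $\sigma E^-$, and its missing pairs are those of $\M$ outside $\sigma E^+$. The second conjunct in the clause for $\lr{-}_1$ selects first occurrences. So each clause restates the corresponding truth condition and preserves the assumptions on $\sigma$.\qed
\end{proof}

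It follows that satisfiability is in $\Pi^0_1$ and finite satisfiability is in $\Sigma^0_1$. In particular, every fragment $\mathcal L_O^{d,k}$ with the FMP is decidable.

\subsection{Two Variables Suffice up to Depth Four}

The translation of a formula of depth 4 may use eight variables. To reduce them to two, we use the counting quantifiers $\exists^{\ge n}$.

\begin{definition}[Point and Link Formulas]
We define two classes by simultaneous induction, for distinct variables $x,y$.
\begin{itemize}
\item[$\bullet$] A \emph{point formula} $\chi(x)$ is a Boolean combination of atomic formulas with terms among $x,\rt$ and of formulas $\exists^{\ge n}y\,\gamma(x,y)$, where $\gamma$ is a link formula.
\item[$\bullet$] A \emph{link formula} $\gamma(x,y)$ is a Boolean combination of point formulas in $x$, point formulas in $y$, and the atoms $x\equiv y$, $R_ixy$ and $R_iyx$ $(i=1,2)$.
\end{itemize}
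Such a formula is \emph{forward} if the option $R_iyx$ is never used in its construction.
\end{definition}

We work up to logical equivalence and substitute terms without capture. The sentence $\chi(\rt)$ is a point formula in $x$, namely $\exists y(y\equiv\rt\land\chi(y))$. Hence so is $\gamma(t,t')$ for $t,t'\in\{\rt,x\}$. Also, $\exists^{\ge n}y\,\chi(y)$ has the form $\chi'(\rt)$. These operations preserve forwardness. Exchanging the two variables of a link formula gives a link formula, but need not preserve forwardness.

Let $X$ be a finite set of terms containing $\rt$, and let $Q$ be a finite set of pairs of terms whose first components lie in $X$. The second components need not lie in $X$. Let $\mathcal B(X,Q)$ be the class of Boolean combinations of the \emph{constituents}
\[\chi(t),\quad t\equiv t'\quad(t,t'\in X),\qquad\quad\gamma(\ell),\quad\ell\equiv\ell'\quad(\ell,\ell'\in Q),\]
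where $\chi$ is a point formula and $\gamma$ a link formula. Define $\mathcal F(X,Q)$ in the same way from forward formulas.

\begin{lemma}\label{lem:elim}
Let $u\in X$, and let $v$ be a variable occurring in neither $X$ nor $Q$.
\begin{itemize}
\item[(a)] If $\theta\in\mathcal B(X,Q\cup\{\lr{u,v}\})$, then $\exists v\theta\in\mathcal B(X,Q)$.
\item[(b)] If $\theta\in\mathcal B(X\cup\{v\},Q)$, then $\exists v\theta\in\mathcal B(X,Q)$.
\item[(c)] If $\theta\in\mathcal B(X\cup\{v\},Q\cup\{\lr{u,v}\})$, then $\exists v\theta\in\mathcal B(X,Q\cup X^2)$.
\end{itemize}
The same holds with $\mathcal F$ in place of $\mathcal B$, and all the conversions are effective.
\end{lemma}
\begin{proof}
(a) Split according to whether $\lr{u,v}$ equals a pair in $Q$. For $\ell=\lr{t,t'}$ in $Q$, the formula $\exists v(\lr{u,v}\equiv\ell\land\theta)$ is equivalent to $u\equiv t\land\theta_\ell$, where $\theta_\ell$ has $\ell$ in place of $\lr{u,v}$ in every constituent. This lies in $\mathcal B(X,Q)$.

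In the remaining case, replace each constituent equating $\lr{u,v}$ with a member of $Q$ by $\bot$. Pass to disjunctive normal form and move the constituents without $v$ outside the quantifier. We are left with formulas $\exists v(\lr{u,v}\notin Q\land\gamma(u,v))$. Such a formula is equivalent to
\[\textstyle\bigvee_{j\le|Q|}\big(\eta_j\land\exists^{\ge j+1}v\,\gamma(u,v)\big),\]
where $\eta_j$ says that the pairs $\ell=\lr{t,t'}$ of $Q$ satisfying $t\equiv u\land\gamma(\ell)$ take exactly $j$ distinct values. This $\eta_j$ is a Boolean combination of constituents $t\equiv u$, $\gamma(\ell)$ and $\ell\equiv\ell'$.

(b) The cases $v\equiv t$ with $t\in X$ are handled by substitution. As in (a), the remaining case reduces to formulas $\exists v(\bigwedge_{t\in X}v\not\equiv t\land\chi(v))$. Such a formula says that, for some $j\le|X|$, the terms of $X$ satisfying $\chi$ take exactly $j$ values and $\exists^{\ge j+1}v\,\chi(v)$ holds.

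(c) A constituent $\chi(v)$ is a link formula in $\lr{u,v}$, and $v\equiv t$ is equivalent to $\lr{u,v}\equiv\lr{u,t}$. So (a) applies with $Q\cup X^2$ in place of $Q$.

No step exchanges the variables of a link formula, so the argument also works for $\mathcal F$.\qed
\end{proof}

\begin{theorem}\label{thm:c2}
\begin{itemize}
\item[(i)] If $\varphi\in\mathcal L$ has depth at most $3$, or does not contain $\dia$, then $\Tr(\varphi)$ is equivalent to $\chi(\rt)$ for a forward point formula $\chi$.
\item[(ii)] If $\varphi\in\mathcal L$ has depth at most $4$, then one can compute a point formula $\chi$ such that $\Tr(\varphi)$ is equivalent to $\chi(\rt)$.
\end{itemize}
\end{theorem}
\begin{proof}
For a configuration $c$, let $Q_c=Set(E)\cup E^-\cup E^+$. Let $X_c$ consist of the terms of $E$ and the first components of the pairs in $Q_c$. The clause for $\dia$ adds $v$ to $X_c$ and $\lr{u,v}$ to $Q_c$. The clauses for $\bigcirc$ add $y$ to $X_c$ and $\lr{y,z}$ to $Q_c$. The clause for $\lr{-}_1$ has no quantifier and enlarges neither set. All classes below are closed under Boolean operations, so we need only consider formulas that begin with a modality.

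(1). \emph{If $\Tr(\psi,c)\in\mathcal F(X_c,Q_c)$ for all $c$, then the same holds for $\lr{-}_1\psi$ and $\bigcirc\psi$.} For $\lr{-}_1$ this is immediate. For $\bigcirc$, eliminate $z$ by Lemma~\ref{lem:elim}(a) and then $y$ by (b). Boolean formulas satisfy the hypothesis, so this proves (i) for formulas without $\dia$.

(2). \emph{If $\psi$ has depth at most $1$, then $\Tr(\psi,c)\in\mathcal F(X_c,Q_c)$.} For Teacher's operators use (1). For $\dia$ applied to a Boolean formula use Lemma~\ref{lem:elim}(a).

(3). \emph{If $\psi$ has depth at most $2$, then $\Tr(\psi,c)\in\mathcal F(X_c,Q_c\cup X_c^2)$.} For Teacher's operators use (2) and (1). For $\dia$ use (2) and Lemma~\ref{lem:elim}(c).

(4). At $c_0$, a formula $\lr{-}_1\psi$ translates to $\bot$. The formulas $\dia\psi$ and $\bigcirc\psi$ lead to a configuration $c$ whose sets $X=X_c$ and $Q=Q_c$ are, respectively,
\[\text{(I)}\ \ X=\{\rt,x\},\ Q=\{\lr{\rt,x}\},\qquad\text{(II)}\ \ X=\{\rt,y\},\ Q=\{\lr{y,z}\}.\]
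Every member of $\mathcal B(X,Q\cup X^2)$ is a point formula in $x$ in case (I), and a link formula in $\lr{y,z}$ in case (II). Members of $\mathcal F(X,Q\cup X^2)$ are forward formulas of these kinds. Adding the side conditions of Definition~\ref{def:tr} and quantifying over $x$, or over $z$ and then $y$, gives a sentence $\chi(\rt)$ and preserves forwardness. With (3), this completes the proof of (i).

(5). For (ii), it remains to show that $\Tr(\psi,c)\in\mathcal B(X,Q\cup X^2)$ when $\psi$ has depth at most 3 and $c$ is as in (4). If $\psi$ begins with $\lr{-}_1$, this follows from (3). Otherwise $\Tr(\psi,c)$ is equivalent to a formula
\[\exists v\,\theta,\qquad\text{where }\theta\in\mathcal F(Y,Q\cup Y^2)\text{ and }Y=X\cup\{v\}.\]
If $\psi$ begins with $\dia$, this is given by (3). If $\psi$ begins with $\bigcirc$, call the new pair $\lr{v,v'}$, apply (3), and eliminate $v'$ by Lemma~\ref{lem:elim}(a).

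In case (I), $\theta$ is a link formula in $\lr{x,v}$, so $\exists v\theta$ is a point formula in $x$. In case (II), expand the equalities between pairs into equalities between terms. Every constituent of $\theta$ is then a link formula in $\lr{y,v}$, a link formula in $\lr{y,z}$, or the equality $v\equiv z$. The last is equivalent to $\lr{y,v}\equiv\lr{y,z}$. Thus $\theta\in\mathcal B(X,Q\cup\{\lr{y,v}\})$, and Lemma~\ref{lem:elim}(a) gives $\exists v\theta\in\mathcal B(X,Q)$.\qed
\end{proof}

\subsection{Unravelling up to Depth Six}

The operator $\lr{-}_1$ can detect that Learner has returned to a point, so the tree model property fails \cite{blp}. We therefore use the familiar unravelling into a tree with back edges. The idea is that detecting two \emph{different} routes to the same point takes seven moves.

\begin{definition}[Unravelling]
Given $\M$ and $r$, the points of $\widehat\M$ are the paths of $\M$ that start at $r$ and repeat no point. Let $h(a)=e(a)$ and $\hat r=\lr r$. For each successor $v$ of $h(a)$, the point $a$ has one link. It leads to $a;v$ if $v$ does not occur in $a$, and otherwise to the initial segment of $a$ that ends in $v$. A pair is in $\widehat R_2$ iff it is a link whose $h$-image is in $R_2$. The point $a$ satisfies the same atoms as $h(a)$.
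\end{definition}

Thus $h$ maps the links leaving $a$ bijectively onto the links leaving $h(a)$, and a link is wrong iff its image is.

\begin{theorem}\label{thm:unravel}
If $\varphi$ has depth at most $6$ and its modalities are among $\dia,\lr{-}_1$, then $\M,r\vDash\varphi$ iff $\widehat\M,\hat r\vDash\varphi$.
\end{theorem}
\begin{proof}
A \emph{run} is a sequence of moves starting at $\widehat\M,\hat r$. Each move is a \emph{step}, as in the clause for $\dia$, or a \emph{cut}, as in the clause for $\lr{-}_1$. A move is made \emph{from} the last point of the current path. We first show:
\begin{itemize}
\item[$(*)$] If a run visits points $a\ne b$ with $h(a)=h(b)$, then it contains at least three steps made from points other than $a$ and $b$.
\end{itemize}
A step leads to a child or an initial segment of the current point, and a cut leads to a point already visited. So the visited points are closed under initial segments, and each of them except $\hat r$ is first reached by a step from its parent. Since $a$ and $b$ have no repetitions, neither is an initial segment of the other. In particular neither is $\hat r$. They cannot both have two entries, so suppose that $a$ has at least three. Then $a$, $b$ and the parent of $a$ are three distinct visited points other than $\hat r$. They are first reached by steps from proper initial segments of $a$ or $b$. This proves $(*)$.

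Consider a run of $n\le 6$ moves that has cut the set $D$ of links and ends with the path $S$. We show by induction on $\psi$ that, if $\psi$ has depth at most $6-n$, then
\[\widehat\M\ominus D,S\vDash\psi\quad\text{iff}\quad\M\ominus h(D),h(S)\vDash\psi .\]
The truth clauses make sense for arbitrary sequences, so we need not check that $h(S)$ is a path. Atoms and Boolean connectives are immediate. In the two modal cases, $n\le5$.

(1). Let $\psi=\dia\psi'$ and $b=e(S)$. It suffices to show that a link $\ell$ leaving $b$ is in $D$ iff $h(\ell)\in h(D)$, since the available steps then correspond. Suppose instead that $\ell\notin D$ and $h(\ell)=h(\ell')$ with $\ell'\in D$. The source $a$ of $\ell'$ satisfies $h(a)=h(b)$, and $a\ne b$ because $h$ is injective on the links leaving $b$. The run contains a step from $a$ along $\ell'$, and later the cut of $\ell'$. That cut ends at $a$, while the run ends at $b$, so a further move from $a$ follows. These three moves differ from the three steps given by $(*)$. Hence $n\ge6$, a contradiction.

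(2). Let $\psi=\lr{-}_1\psi'$. The links of $h(S)$ outside $R_2$ are exactly the images of the wrong links of $S$. By the argument in (1), no step of the run used a link whose image was already deleted. If $h$ is injective on $Set(S)$, then $h(S|_\ell)=h(S)|_{h(\ell)}$ for every $\ell\in Set(S)$, and the induction hypothesis applies.

Otherwise two links of $S$ have the same image, so they have sources $a\ne b$ with $h(a)=h(b)$. The steps along these links, together with $(*)$, show that the run consists of exactly five steps. Hence $\psi'$ is Boolean. Cutting $\ell$ and cutting $h(\ell)$ end at their respective sources, which satisfy the same atoms. So the two sides agree.

The same count shows that $h$ was injective on the links of the current path at every earlier cut. Thus no link of $h(S)$ lies in $h(D)$, and the links of $h(S)$ outside $R_2$ are indeed available for cutting.\qed
\end{proof}

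\section{Finite Models and Satisfiability}\label{sec:sat}

We begin with three constructions of finite models and a decidability result. We then show that none of their bounds can be raised.

\subsection{Decidable Fragments}

The \emph{kind} of an ordered pair of points records whether it belongs to $R_1$ and whether it belongs to $R_2$. There are four kinds.

\begin{theorem}\label{thm:three}
Every satisfiable formula that has depth at most $3$, or does not contain $\dia$, is finitely satisfiable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:c2}(i), it suffices to treat a sentence $\chi(\rt)$ with $\chi$ forward. Let it hold in $\M$ with starting point $r$, and let $N\ge1$ bound its counting indices. Let $\Phi$ consist of the point formulas used in building $\chi$, all written in the variable $x$, together with $x\equiv\rt$, $R_1\rt x$ and $R_2\rt x$. Partition $W$ into finitely many classes by the truth values of $\Phi$. One class is $\{r\}$.

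From each class $K$ choose a subset $K'$ of size $\min(|K|,4N+1)$. Let $W'$ be the union of these subsets, with the inherited valuation. Pairs $\lr{a,a}$, $\lr{r,a}$ and $\lr{a,r}$ keep their kinds. We assign kinds to the other pairs so that the following holds for all $a\in W'$, classes $K$ and kinds $\kappa$:
\begin{itemize}
\item[$(\dagger)$] The number of $b\in K\setminus\{a\}$ with $\lr{a,b}$ of old kind $\kappa$, and the number of $b\in K'\setminus\{a\}$ with $\lr{a,b}$ of new kind $\kappa$, are equal or both at least $N$.
\end{itemize}
For $a=r$ this already holds, since all pairs $\lr{r,b}$ with $b\in K$ have the same kind. Let $a\ne r$. If $K'=K$, keep the old kinds. Otherwise $K'\setminus\{a\}$ has at least $4N$ elements, and some kind occurs at least $N$ times from $a$ to $K\setminus\{a\}$. Give each kind as many targets in $K'\setminus\{a\}$ as it had before, up to $N$. Give the remaining targets to a kind that occurred at least $N$ times. The choices for different $a$ and $K$ concern disjoint sets of ordered pairs, so they do not conflict.

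By induction, each formula of $\Phi$ keeps its truth value at each point of $W'$. Atomic point formulas are preserved by construction. Consider $\exists^{\ge n}y\,\gamma(x,y)$. Since $\gamma$ is forward, the induction hypothesis shows that its value at $\lr{a,b}$ is determined, in the same way in both models, by the classes of $a$ and $b$, the kind of $\lr{a,b}$, and whether $a=b$. Now apply $(\dagger)$. Thus $\chi(\rt)$ holds in the finite model.\qed
\end{proof}

\begin{theorem}\label{thm:six}
Every satisfiable formula of depth at most $6$ with modalities among $\dia,\lr{-}_1$ is finitely satisfiable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:unravel}, the formula $\varphi$ holds at some $\widehat\M,\hat r$. Discard the points with more than seven entries. No run of six moves reaches them, so $\varphi$ remains true. What is left is a tree of height at most 6 in which each link leads to a child or an ancestor, where a node counts as its own ancestor.

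Label each node with its height, the atoms of $\varphi$ true there, the kind of the link from its parent, and the kinds of the pairs from it to its ancestors of each height. There are finitely many labels, and the model is first-order definable in the labelled rooted tree. So $\Tr(\varphi)$ becomes a sentence about this tree, of some quantifier rank $\rho$.

There are finitely many rank-$\rho$ theories of labelled rooted trees. By the usual Ehrenfeucht--Fra\"iss\'e argument, the theory of a tree is determined by its root label and the number, counted up to $\rho$, of its immediate subtrees with each theory. By induction on height, our tree therefore has the same rank-$\rho$ theory as a finite tree. That tree defines a finite model of $\varphi$.\qed
\end{proof}

\begin{theorem}\label{thm:one}
Suppose that $\varphi$ has exactly one occurrence of Teacher's operators, and that it is $\lr{-}_2$ or $\lr{+}$. If $\varphi$ is satisfiable, it is finitely satisfiable.
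\end{theorem}
\begin{proof}
Let $\M,r\vDash\varphi$, with $\varphi$ in negation normal form. Suppose first that the operator appears as its dual. Replacing the subformula it heads by $\top$ gives a satisfiable basic formula. Take a finite model of that formula and set $R_2=R_1$. The replaced subformula is then vacuously true everywhere, so $\varphi$ holds.

Otherwise $\varphi$ has a subformula $\bigcirc\psi$ with $\psi$ basic. The \emph{level} of a subformula occurrence is the number of modalities above it. Let $\bigcirc\psi$ have level $n$. Choose finite sets of paths $L_0=\{\lr r\},L_1,\dots,L_n$ as follows. For each $S\in L_i$ and each subformula $\dia\theta$ of level $i$ true at $S$, put one path $S;v$ satisfying $\theta$ into $L_{i+1}$. For each $S\in L_n$ satisfying $\bigcirc\psi$, choose a witnessing pair $\ell_S$, and let $\M_S$ be the changed model. Let $Z$ be the finite set of endpoints of these pairs.

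Put $a\sim b$ if $a=b$, or if $a,b\notin Z$ and they agree on all basic subformulas of $\varphi$ in $\M$ and in each $\M_S$. Let $\mathcal N$ be the finite quotient of $\M$, with $R_1^{\mathcal N}=\{\lr{[a],[b]}\mid R_1ab\}$ and the induced valuation on the atoms of $\varphi$. Let $R_2^{\mathcal N}$ be the symmetric difference of $R_1^{\mathcal N}$ and the set of images $[\ell_S]$. Points of $Z$ form singleton classes. Hence $[\ell_S]$ is wrong or missing just as $\ell_S$ is, and changing it in $\mathcal N$ gives the quotient of $\M_S$. By the filtration theorem \cite{brv}, the basic subformulas are preserved from $\M$ and from each $\M_S$ to their quotients.

Now add the members of $L_0\cup\dots\cup L_{n-1}$ to $\mathcal N$ as new points, giving $S$ the atoms of $e(S)$. Write $S^*=S$ for these, and $S^*=[e(S)]$ for $S\in L_n$. Whenever $S;v\in L_{i+1}$, put $\lr{S^*,(S;v)^*}$ into both relations. No old point gains a successor.

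We claim that a subformula of level $i\le n$ that is true at $S\in L_i$ is true in the new model at the path formed by the starred initial segments of $S$. At level $n$, basic subformulas are covered by filtration. So is $\bigcirc\psi$, with witness $[\ell_S]$: this pair is not on the path, because every link of the path starts at a new point. At lower levels, literals are immediate, $\dia$ is covered by the choice of $L_{i+1}$, and $\bx$ is covered because every successor of $S^*$ comes from a path $S;v\in L_{i+1}$. Conjunctions and disjunctions are immediate. The case $i=0$ gives a finite model of $\varphi$.\qed
\end{proof}

\begin{theorem}\label{thm:four}
Satisfiability and finite satisfiability are decidable for the formulas of $\mathcal L$ of depth at most $4$.
\end{theorem}
\begin{proof}
Both problems are decidable for $C^2$, the two-variable fragment of relational first-order logic with equality and counting quantifiers \cite{gor,ph}. After renaming bound variables, the sentence given by Theorem~\ref{thm:c2}(ii) has two variables. To remove $\rt$, introduce a unary predicate $U$, require it to hold of exactly one point, and replace each atom $\alpha(x,\rt)$ by $\exists y(Uy\land\alpha(x,y))$. The result is a sentence of $C^2$.\qed
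\end{proof}

\subsection{Infinite Models and Undecidability}

In the next three proofs, $G$ denotes the set of $g$-successors of the starting point $r$. In the models that we construct, $r$ is the only $s$-point, $o$ is the only $m$-point, and all other points are $g$-points.

\begin{theorem}\label{thm:inf}
For each $\bigcirc\in\{\lr{-}_2,\lr{+}\}$, the fragment $\mathcal L^{4,2}_{\{\dia,\bigcirc\}}$ lacks the FMP.
\end{theorem}
\begin{proof}
With $\mu$ as in Section~\ref{sec:obs}, take the conjunction of
\begin{align*}
(F_1)\quad&\dia(g\land\bx\neg g)\land\bx\neg\mu\land\bx\bx\neg\mu,\\
(F_2)\quad&\bx(g\to\bigcirc\mu),\\
(F_3)\quad&\neg{\bigcirc}\neg\big(\dia\mu\to\dia(g\land\dia\mu\land\bx(g\to\mu))\big).
\end{align*}
For a model, take $W=\mathbb N\cup\{r,o\}$ with links $\lr{r,n}$ and $\lr{n+1,n}$ for all $n$. If $\bigcirc=\lr{-}_2$, add all links $\lr{n,o}$ and let $R_2=\emptyset$. If $\bigcirc=\lr{+}$, let $R_2=W^2$. No point satisfies $\mu$, and changing $\lr{n,o}$ marks $n$. So $(F_1)$ and $(F_2)$ hold. By Lemma~\ref{lem:mark}, no other change makes $\mu$ true anywhere. When $n$ is marked, $n+1$ witnesses the consequent in $(F_3)$.

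Conversely, let the conjunction hold at $\M,r$, and let $y\in G$. By $(F_1)$ and $(F_2)$, some change allowed by $\bigcirc$ marks $y$. Afterwards $y$ is the only $\mu$-point that was one or two steps from $r$, and the links into $g$-points are unchanged. So $(F_3)$ gives a point $f(y)\in G$ whose only $g$-successor is $y$. The map $f\colon G\to G$ is injective. By $(F_1)$, some point of $G$ has no $g$-successor, so $f$ is not surjective. Hence $G$ is infinite.\qed
\end{proof}

We turn to undecidability. Let $T$ be a finite set of square tiles with coloured sides. A \emph{tiling} is a map $\mathbb Z^2\to T$ under which adjacent sides match. It is \emph{periodic} if it factors through $\mathbb Z_n^2$ for some $n\ge1$, which we may take to be even. The existence of a tiling is $\Pi^0_1$-complete \cite{berger}, and the existence of a periodic tiling is $\Sigma^0_1$-complete \cite{gk}; see also \cite{bgg}.

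Let $\delta_1=(1,0)$, $\delta_2=(0,1)$ and $\delta_3=(-1,-1)$. These sum to zero and are distinct modulo 2. The four truth-value combinations $q_u$ $(u\in\mathbb Z_2^2)$ of two new atoms give every point a \emph{parity}. Write $x\to_i y$ if $y$ is a $g$-successor of $x$ whose parity is that of $x$ plus $\delta_i$. This relation has the modality
\[\dia_i\theta:=\textstyle\bigvee_u\big(q_u\land\dia(g\land q_{u+\delta_i}\land\theta)\big),\]
with dual $\bx_i$. It adds one to the depth, and we apply it only to basic formulas. Take a new atom $p_t$ for each $t\in T$. Let $\mathit{Tile}$ be the basic formula of depth 1 which says that exactly one $p_t$ holds and that, for every $t$,
\[p_t\to\Big(\bx_1\bigvee_{\mathit{left}(t')=\mathit{right}(t)}p_{t'}\ \land\ \bx_2\bigvee_{\mathit{down}(t')=\mathit{up}(t)}p_{t'}\Big).\]

\begin{lemma}\label{lem:grid}
Let $G$ be a non-empty set of points satisfying $\mathit{Tile}$. Suppose that $f_1,f_2\colon G\to G$ commute and that $x\to_i f_i(x)$ for all $x\in G$ and $i=1,2$. Then $T$ has a tiling. If $G$ is finite, $T$ has a periodic tiling.
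\end{lemma}
\begin{proof}
Fix $x\in G$ and place the tile of $f_1^if_2^j(x)$ at $(i,j)$. This tiles $\mathbb N^2$, so $\mathbb Z^2$ can be tiled by compactness. If $G$ is finite, choose $n\ge1$ with $f_1^{2n}=f_1^n$ and $f_2^{2n}=f_2^n$. Starting from $f_1^nf_2^n(x)$ then gives period $n$ in both directions.\qed
\end{proof}

In the other direction, suppose that a tiling is given. Let $H=\mathbb Z^2$, or $H=\mathbb Z_n^2$ with $n$ even if the tiling is periodic. We regard the elements of $H$ as $g$-points, each carrying its own parity and the atom of its tile.

\begin{theorem}\label{thm:five}
For each $\bigcirc\in\{\lr{-}_2,\lr{+}\}$, satisfiability for $\mathcal L^{5,2}_{\{\dia,\bigcirc\}}$ is $\Pi^0_1$-hard and finite satisfiability is $\Sigma^0_1$-hard.
\end{theorem}
\begin{proof}
Let $\varphi_T$ be the conjunction of
\begin{align*}
(M_1)\quad&\dia g\land\bx\neg\mu\land\bx\bx\neg\mu\land\bx(g\to\mathit{Tile}\land\dia_1\top\land\dia_2\top),\\
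(M_2)\quad&\bx\bx(g\to\bigcirc\mu),\\
(M_3)\quad&\neg{\bigcirc}\neg\big((\dia\dia\mu\to\dia\mu)\land\bx(\dia_1\dia_2\mu\to\bx_2\bx_1\mu)\big).
\end{align*}
We show that $\varphi_T$ has a model iff $T$ has a tiling, and a finite model iff $T$ has a periodic tiling.

Let $\M,r\vDash\varphi_T$. By $(M_1)$, the set $G$ is non-empty and its points satisfy $\mathit{Tile}$. Let $y$ be a $g$-successor of a point of $G$. By $(M_1)$ and $(M_2)$, some change allowed by $\bigcirc$ marks $y$. It preserves all links into $g$-points, so afterwards $\dia\dia\mu$ holds at $r$. By $(M_3)$, so does $\dia\mu$. No point of $G$ satisfied $\mu$ before, so $y\in G$ by Lemma~\ref{lem:mark}.

By $(M_1)$ we can therefore choose maps $f_1,f_2\colon G\to G$ with $x\to_i f_i(x)$. Given $x\in G$, mark $y=f_2f_1(x)$ as above. Then $\dia_1\dia_2\mu$ holds at $x$, so $(M_3)$ makes $\mu$ true at $f_1f_2(x)$. This point lies in $G$, so it equals $y$. The maps commute, and Lemma~\ref{lem:grid} applies.

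Conversely, given a tiling, let $W=H\cup\{r,o\}$, with links from $r$ to each $x\in H$ and from $x$ to $x+\delta_1$ and $x+\delta_2$. If $\bigcirc=\lr{-}_2$, add the links $\lr{x,o}$ for $x\in H$ and let $R_2=\emptyset$. If $\bigcirc=\lr{+}$, let $R_2=W^2$. No point satisfies $\mu$, and changing $\lr{y,o}$ marks $y\in H$. So $(M_1)$ and $(M_2)$ hold. If a change marks no point, both implications in $(M_3)$ are vacuous. If it marks $y$, the first holds because $r$ sees $y$, and the second because addition in $H$ is commutative.\qed
\end{proof}

For $\lr{-}_1$, one occurrence will suffice. It is used to identify the starting point, to find predecessors in $G$, and to close triangles.

\begin{theorem}\label{thm:seven}
Satisfiability for $\mathcal L^{7,1}_{\{\dia,\lr{-}_1\}}$ is $\Pi^0_1$-hard and finite satisfiability is $\Sigma^0_1$-hard. This holds already for formulas $\alpha\land\bx\dia\lr{-}_1\beta$ with $\alpha$ and $\beta$ basic.
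\end{theorem}
\begin{proof}
Put $\nu:=\bx\neg m$ and
\begin{align*}
\alpha:={}&s\land\dia g\land\bx(g\to\mathit{Tile})\land\textstyle\bigwedge_{i=0}^4\bx^i((s\lor g)\to\dia m),\\
\beta_s:={}&s\land\bx(g\to\bx(s\to\nu)),\\
\beta_g:={}&g\land\textstyle\bigwedge_{i=1}^3\dia(s\land\dia(g\land\dia_i\nu))\land\bigwedge_{\{i,j,l\}=\{1,2,3\}}\bx_i\bx_j\bx_l\nu,\\
\beta:={}&\nu\land(\beta_s\lor\beta_g).
\end{align*}
Here $\alpha$ has depth 5 and $\beta$ has depth 4. So $\varphi_T:=\alpha\land\bx\dia\lr{-}_1\beta$ has depth 7. We prove the same two equivalences as before.

Let $\M,r\vDash\varphi_T$. The set $G$ is non-empty and its points satisfy $\mathit{Tile}$. The last conjunct of $\alpha$ gives:
\begin{itemize}
\item[$(\ddagger)$] After one link with source $x$ is cut, no $s$-point or $g$-point within four steps of $r$ satisfies $\nu$, except possibly $x$.
\end{itemize}

(1). \emph{Every $s$-successor of a point of $G$ is $r$.} By $\alpha$, the point $r$ has an $m$-successor $w$. Some path $\lr{r,w,z}$ satisfies $\lr{-}_1\beta$. Cutting $\lr{w,z}$ would end at the $m$-point $w$, where $\beta$ fails. So $\lr{r,w}$ is cut, and then $\beta_s$ holds at $r$. The cut affects no link into an $s$-point or a $g$-point, and the claim follows from $(\ddagger)$.

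(2). Let $x\in G$. Some path $\lr{r,x,z}$ satisfies $\lr{-}_1\beta$. Cutting $\lr{r,x}$ would end at $r$, where $\nu$ would still fail. So $\lr{x,z}$ is cut, and then $\nu\land\beta_g$ holds at $x$. Since $x$ had an $m$-successor, $z$ is an $m$-point. Again no link into an $s$-point or a $g$-point is affected. By (1) and $(\ddagger)$, the formula $\beta_g$ yields two facts about $\M$:
\begin{itemize}
\item[(a)] For $i=1,2,3$ there is a point $\pi_i(x)\in G$ with $\pi_i(x)\to_i x$.
\item[(b)] If $x\to_i x'\to_j x''\to_l x'''$ and $\{i,j,l\}=\{1,2,3\}$, then $x'''=x$.
\end{itemize}

(3). Let $\{i,j,l\}=\{1,2,3\}$ and $x\in G$. By (a),
\[\pi_i\pi_j\pi_l(x)\to_i\pi_j\pi_l(x)\to_j\pi_l(x)\to_l x .\]
By (b), applied to the first point of this path, $\pi_i\pi_j\pi_l$ is the identity on $G$. Each $\pi_i$ occurs first in one such product and last in another, so it is a bijection. Moreover $\pi_1\pi_2=\pi_3^{-1}=\pi_2\pi_1$. Lemma~\ref{lem:grid} now applies to $f_1=\pi_1^{-1}$ and $f_2=\pi_2^{-1}$.

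Conversely, given a tiling, let $W=H\cup\{r,o\}$, $R_2=\emptyset$ and
\[R_1=\{\lr{r,x},\lr{x,r},\lr{x,x+\delta_i}\mid x\in H,\ 1\le i\le3\}\cup(W\times\{o\}).\]
Then $\alpha$ holds at $r$. From the successor $o$ of $r$, step along the loop and cut $\lr{r,o}$. This makes $\nu\land\beta_s$ true at $r$. From a successor $x\in H$, step to $o$ and cut $\lr{x,o}$. This makes $\nu$ true at $x$. It also makes $\beta_g$ true there, because of the paths $\lr{x,r,x-\delta_i,x}$ and the equation $\delta_1+\delta_2+\delta_3=0$. So $\varphi_T$ holds at $r$.\qed
\end{proof}

\subsection{The Classification}

The upper and lower bounds now meet.

\begin{theorem}\label{thm:main}
Let $O\subseteq\{\dia,\lr{-}_1,\lr{-}_2,\lr{+}\}$ and $d,k\in\mathbb N\cup\{\infty\}$. Consider the conditions
\begin{align*}
(A)\quad&\dia\in O,\quad\lr{-}_1\in O,\quad k\ge1,\quad d\ge7;\\
(B_n)\quad&\dia\in O,\quad O\cap\{\lr{-}_2,\lr{+}\}\ne\emptyset,\quad k\ge2,\quad d\ge n.
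\end{align*}
For $\mathcal L_O^{d,k}$, evaluated at one-point paths, the following holds.
\begin{itemize}
\item[(i)] If $(A)$ or $(B_5)$ holds, then satisfiability is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and the FMP fails.
\item[(ii)] If $(B_4)$ holds and $d=4$, then both problems are decidable, but the FMP fails.
\item[(iii)] In all other cases, the FMP holds and both problems are decidable.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorems~\ref{thm:five} and~\ref{thm:seven} and the remark after Lemma~\ref{lem:tr}. Part (ii) follows from Theorems~\ref{thm:four} and~\ref{thm:inf}.

In part (iii), both $(A)$ and $(B_4)$ fail. Let $\varphi$ be a satisfiable formula of the fragment. If it is basic, it has a finite model. If it does not contain $\dia$, use Theorem~\ref{thm:three}. If it contains $\dia$ and one of $\lr{-}_2,\lr{+}$, then $d\le3$ or $k=1$, and Theorem~\ref{thm:three} or~\ref{thm:one} applies. Otherwise its modalities are exactly $\dia$ and $\lr{-}_1$. Then $d\le6$, and Theorem~\ref{thm:six} applies. So the FMP holds, and decidability follows.\qed
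\end{proof}

Finally, consider Kripke models with one relation. \emph{Global sabotage logic} extends basic modal logic with an operator that deletes some link, anywhere in the model \cite{abg}. \emph{Global bridge logic} has instead an operator that adds some absent link \cite{afh}. Neither operator moves the point of evaluation.

\begin{theorem}\label{thm:sml}
In global sabotage logic and in global bridge logic, the formulas of depth at most $d$ have the FMP iff $d\le3$. Satisfiability and finite satisfiability are decidable for $d\le4$. For $d\ge5$ they are $\Pi^0_1$-complete and $\Sigma^0_1$-complete, respectively.
\end{theorem}
\begin{proof}
In the last two clauses of Definition~\ref{def:tr}, omit the conjuncts involving $R_2$ and omit $Set(E)$. This gives correct translations of the two operators. The proof of Theorem~\ref{thm:c2} is unchanged, and so are those of Theorems~\ref{thm:three} and~\ref{thm:four}.

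For the lower bounds, read $\lr{-}_2$ as sabotage and $\lr{+}$ as bridge in Theorems~\ref{thm:inf} and~\ref{thm:five}. Those proofs use only Lemma~\ref{lem:mark} and the fact that a change allowed anywhere is allowed at the starting point. The models constructed there already allow every deletion, or every addition, at the starting point.\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

\textbf{Summary.} We have refined the undecidability theorem of \cite{blp} to a classification by operators, depth and number of Teacher's interventions. Cutting Learner's path needs the greatest depth to cause undecidability, but only one occurrence. Teacher's other actions need two occurrences and less depth. For them, depth 4 is an intermediate level at which infinite models can be forced while reasoning remains decidable.

\medskip
\noindent\textbf{Relevant and Future Research.} Several of our tools come from earlier work. The spy point is due to Blackburn and Seligman \cite{bs}, and recording a point by changing one of its links is used in \cite{afhm,blp}. For hybrid logic, Marx \cite{marx} showed that a single bound variable gives undecidability, and ten Cate and Franceschet \cite{tcf} isolated a pattern of binders and boxes responsible for it. Areces et al.\ \cite{afhm16} used the latter result to obtain decidable syntactic fragments of the local sabotage and swap logics. Our forward formulas are close to the two-variable fluted fragment with counting, whose FMP is known \cite{fluted}, and the model construction in Theorem~\ref{thm:three} is of a standard kind. The steps specific to this paper are the elimination of variables at depth 4, the count of moves at depth 6, and the reductions that meet these bounds.

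We have not determined the exact complexity of the decidable fragments. Our reductions use unboundedly many atoms, so one may also ask how the required depth grows when atoms are scarce. Finally, the thresholds remain to be found when evaluation may begin at an arbitrary path, and for the local and swap operators of \cite{afh}.

\begin{thebibliography}{99}
\bibitem{afh} Areces, C., Fervari, R., Hoffmann, G.: Relation-changing modal operators. Logic Journal of the IGPL 23(4), 601--627 (2015)
\bibitem{afhm16} Areces, C., Fervari, R., Hoffmann, G., Martel, M.: Relation-changing logics as fragments of hybrid logics. In: GandALF 2016, EPTCS 226, pp.~16--29 (2016)
\bibitem{afhm} Areces, C., Fervari, R., Hoffmann, G., Martel, M.: Satisfiability for relation-changing logics. Journal of Logic and Computation 28(7), 1443--1470 (2018)
\bibitem{abg} Aucher, G., van Benthem, J., Grossi, D.: Modal logics of sabotage revisited. Journal of Logic and Computation 28(2), 269--303 (2018)
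\bibitem{blp} Baltag, A., Li, D., Pedersen, M.Y.: On the right path: a modal logic for supervised learning. In: LORI 2019, LNCS, pp.~1--14. Springer (2019). We refer to the version arXiv:1909.08559
\bibitem{blpj} Baltag, A., Li, D., Pedersen, M.Y.: A modal logic for supervised learning. Journal of Logic, Language and Information 31(2), 213--234 (2022)
\bibitem{berger} Berger, R.: The undecidability of the domino problem. Memoirs of the American Mathematical Society 66 (1966)
\bibitem{brv} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
\bibitem{bs} Blackburn, P., Seligman, J.: Hybrid languages. Journal of Logic, Language and Information 4, 251--272 (1995)
\bibitem{bgg} B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)
\bibitem{tcf} ten Cate, B., Franceschet, M.: On the complexity of hybrid logics with binders. In: CSL 2005, LNCS. Springer (2005)
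\bibitem{games} Gierasimczuk, N., Kurzen, L., Vel\'azquez-Quesada, F.R.: Learning and teaching as a game: a sabotage approach. In: LORI 2009, LNCS. Springer (2009)
\bibitem{gor} Gr\"adel, E., Otto, M., Rosen, E.: Two-variable logic with counting is decidable. In: LICS 1997, pp.~306--317 (1997)
\bibitem{gk} Gurevich, Y., Koryakov, I.: Remarks on Berger's paper on the domino problem. Siberian Mathematical Journal 13, 319--321 (1972)
\bibitem{lr} L\"oding, C., Rohde, P.: Model checking and satisfiability for sabotage modal logic. In: FSTTCS 2003, LNCS. Springer (2003)
\bibitem{marx} Marx, M.: Narcissists, stepmothers and spies. In: International Workshop on Description Logics (2002)
\bibitem{ph} Pratt-Hartmann, I.: Complexity of the two-variable fragment with counting quantifiers. Journal of Logic, Language and Information 14, 369--395 (2005)
\bibitem{fluted} Pratt-Hartmann, I.: Fluted logic with counting. In: ICALP 2021, LIPIcs (2021)
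\end{thebibliography}
\end{document}
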